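# Goodness-of-fit testing in high-dimensional logistic mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual prediction tests check a high-dimensional regression model by training a flexible method on one sample and evaluating it on an independent one. Data from a mixed model need not contain two independent samples. We construct a test for sparse logistic regression with Gaussian random effects in which the two parts may be dependent, and prove asymptotic type I error control for every prediction method. We assume bounded linear predictors, restricted moment and eigenvalue conditions on the design, and identifiable variance components.

For absolutely summable covariances with unknown variance components, the sparsity $s$ may grow as a power of $n$. For two crossed factors with bounded replication, and for exponentially decaying covariances on a lattice, $s\log(np)=o(\sqrt n)$ suffices, as for independent data. For known covariances with bounded diagonal, $s\log(np)\le n^{1/2-c}$ suffices however strong the dependence, if the inverse is diagonally dominant or the design is a complete two-way layout. In the summable case the test attains the local power envelope, provided that the prediction method is consistent and the departure has a sparse projection on the covariates with a delocalized remainder. The main tool is a non-asymptotic quadratic approximation of the marginal log-likelihood.

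## 1 Introduction

Residual prediction tests (Shah and Bühlmann, 2018; Janková, Shah, Bühlmann and Samworth, 2020) turn a machine learning method into a check on a regression model. If the method can predict the residuals, then the model has missed something. Janková et al. train the method on an auxiliary sample and correlate its predictions with the residuals of an independent main sample. For generalized linear models with $s=o(\sqrt n/\log p)$ non-zero coefficients, they obtain a Gaussian null limit. They close by asking for alternatives to this construction, particularly for generalized linear mixed models, where the observations are dependent.

We study that problem for binary responses. Let $X\in\mathbb R^{n\times p}$ be a fixed design and let $\mu(t)=1/(1+e^{-t})$. Given a vector $b$ of random effects, $Y_1,\dots,Y_n$ are independent, with

$$
\mathbb P(Y_i=1\mid b)=\mu(\eta_i+b_i),\qquad b\sim N_n(0,K),\qquad K=\sum_{l=1}^L\sigma_l^2K_l+K_{L+1}. \tag{1}
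$$

The $K_l$ are known positive semidefinite matrices and $\sigma\in\mathbb R^L$ is unknown. The case $L=0$ corresponds to known $K$. We test

$$H_0:\ \eta=X\beta_0\ \text{ for some }\beta_0\text{ with }\|\beta_0\|_0\le s,$$

against alternatives $\eta=X\beta_0+g$.

There are two obstacles. First, the residuals of a correct mixed model *can* be predicted. Suppose that observations come in pairs sharing a random intercept and a covariate vector, and that the split separates a fixed fraction of the pairs. A nearest-neighbour rule predicts each residual from its partner, and the unadjusted residual correlation statistic is of order $\sqrt n$ under the null.

Second, correcting for this effect requires the marginal likelihood. This is an integral of dimension up to $n$, and its logarithm is not a sum of independent terms. Laplace's approximation is not accurate when each random effect is observed only a few times. We must nevertheless control how the likelihood responds to the error in a high-dimensional estimate of $\beta_0$.

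### 1.1 Overview of our contributions

We train the prediction method on a subset $A$ of the responses. The statistic is a directional derivative of the log-likelihood of the other responses, conditional on $Y_A$.

Theorem 1 shows that this log-likelihood has small third derivatives and a concentrated Hessian. From these two properties, Theorem 2 derives a finite-sample Gaussian approximation to the cumulant generating function of the statistic, for every prediction method.

Assume bounded linear predictors, the design conditions of Section 3.2, and $|A|\asymp n$. The test then has asymptotic level $\alpha$ in the following cases.

| Covariance of the random effects | $\sigma$ | Condition on $s\log(np)$ |
|---|---|---|
| Absolutely summable, with off-diagonal row sums at most $\kappa\neq8$ | unknown | $o(n^{\min(1/2,\,4/\kappa)})$ |
| Two crossed factors with bounded replication, or exponential decay on a lattice | unknown | $o(\sqrt n)$ |
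| Diagonally dominant inverse, or complete two-way layout | known | at most $n^{1/2-c}$ |
| Any $K$ | known | at most $n^{-c}/\{n^{-1/2}+\mathrm{lev}(K)^{1/2}\}$ |

In the last two rows, $K$ has bounded diagonal, $A$ is drawn at random, $c>0$ is arbitrary, and $\mathrm{lev}(K)=\max_i\{K(I+K)^{-1}\}_{ii}$. These rows place no bound on the spectral norm of $K$, and they include long-memory processes.

Theorem 3 bounds the power in terms of the prediction error. For summable covariances, Theorem 4 gives conditions under which no test using all the data has greater local power. Under those conditions, setting aside $A$ costs nothing to first order.

### 1.2 Related literature

**High dimensions.** Recent goodness-of-fit tests include those of Tan, Tang and Zhu (2026) and Liu, Yang and Xu (2026), both for independent observations. Bradic, Claeskens and Gueuning (2020) and Li, Cai and Li (2022) study inference in high-dimensional *linear* mixed models. Schelldorfer, Meier and Bühlmann (2014) give a fitting algorithm for the generalized case. Daskalakis, Dikkala and Panageas (2019) study logistic regression under Ising dependence. We know of no earlier test for high-dimensional logistic mixed models that is proved valid for arbitrary prediction methods.

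**Low dimensions.** Pan and Lin (2005) and Linden (2026) test the fit of models for clustered data. Gao, Mo and Lyu (2026) develop likelihood theory for growing hierarchical clusters. Without independent clusters, even consistency of maximum likelihood was long open (Jiang, 2013; Ekvall and Jones, 2020). Jiang (2025) obtains its limiting distribution in crossed designs. As a by-product of Theorem 1, we obtain local asymptotic normality of (1) for all summable covariances.

**Techniques.** Conditioning on the data used for selection is standard; see Leiner et al. (2025), and Thygesen et al. (2017) for conditional residuals in latent variable models. Our choice of direction adapts the programmes of Janková et al. (2020) and Javanmard and Montanari (2014). The analysis of log-concave measures through a linearized diffusion goes back to Helffer and Sjöstrand (1994). Naddaf and Spencer (1997) combined it with exponential tilting to prove Gaussian limits for lattice fields.

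### 1.3 Organization and notation

Section 2 describes the test, Section 3 states its properties, and Section 4 discusses its limitations. Proofs are in Section 5 and the Appendix.

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|_{k\to k}$ for the operator norm on $\ell_k$. The matrix $D_A$ is diagonal with entries $1\{i\in A\}$. Directional derivatives are written $\nabla F[v]$, $\nabla^2F[v,w]$, and so on. A variable $G$ is *sub-Gaussian with scale $\nu$* if $\log\mathbb Ee^{t(G-\mathbb EG)}\le t^2\nu^2/2$ for all $t$. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2 Methodology: Conditional residual prediction tests

### 2.1 The conditional likelihood

Fix $C_0\ge1$. We assume throughout that the true parameters satisfy $\|\eta\|_\infty\le C_0$ and $\|X\beta_0\|_\infty\le C_0$. We consider two kinds of dependence.

**Condition 1 (summable dependence).** $L$ is fixed and $\|K_l\|_{\infty\to\infty}\le C_0$ for all $l$. The true value $\sigma_0$ is a fixed interior point of a compact box $\Sigma\subset(0,\infty)^L$. The set $A$ is arbitrary and non-random.

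**Condition 2 (strong dependence).** $L=0$ and $\max_iK_{ii}\le C_0$. Each index is placed in $A$ independently with probability $\pi\le1/2$, where $1/\pi=n^{o(1)}$.

Under Condition 1, $C$ denotes a constant depending only on the constants in the assumptions. **Under Condition 2, $C$ denotes a factor of size $n^{o(1)}$.** In that case we also condition on $A$, and take it to lie in the event of Lemma 1, which has probability at least $1-2/n$. All statements are for sufficiently large $n$.

We use the parameter $\vartheta=(\eta,\sqrt n\,\sigma)\in\Theta=\mathbb R^n\times\sqrt n\,\Sigma$. Directions are written $v=(v_\eta,v_\sigma)$, and vectors in $\mathbb R^n$ are padded with zeros. Put $\mathbf X=\mathrm{diag}(X,\sqrt nI_L)$ and $\xi_0=(\beta_0,\sigma_0)$. The true parameter is then $\vartheta=\mathbf X\xi_0+g$.

For $S\subseteq[n]$, define

$$
U_i(t)=1\{i\in S\}\{\log(1+e^t)-Y_it\}+\chi(t),\qquad
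\ell_S(\vartheta)=\log\mathbb E_b\exp\Big\{-\sum_{i=1}^nU_i(\eta_i+b_i)\Big\}.
$$

Under Condition 1 we set $\chi=0$, so $\ell_S$ is the exact log-likelihood of $Y_S$.

Under Condition 2, $\chi$ supplies curvature in the far tails. Let $a_n=C_0+(6C_0\log n)^{1/2}$. We take $\chi$ smooth and zero on $[-a_n,a_n]$, with $0\le\chi''\le1/2$ and $|\chi'''|\le1$, and with $\chi''=1/2$ outside $[-a_n-1,a_n+1]$.

Let $\mathbb P_\vartheta$ denote model (1) with the law of $\theta=\eta+b$ reweighted by $\exp\{-\sum_i\chi(\theta_i)\}$. Under Condition 1 this is (1) itself. Under Condition 2, the true model gives probability at most $2n^{-2}$ to the event $\|\theta\|_\infty>a_n$. It is therefore within total variation distance $1/n$ of $\mathbb P_\vartheta$. We calculate under $\mathbb P_\vartheta$, and unconditional probabilities transfer to (1) with this error.

The conditional log-likelihood given $Y_A$, and its information matrix, are

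$$
\mathcal L=\ell_{[n]}-\ell_A,\qquad J(\vartheta)=\mathbb E_\vartheta\{-\nabla^2\mathcal L(\vartheta)\mid Y_A\}=\mathrm{Cov}_\vartheta\{\nabla\mathcal L(\vartheta)\mid Y_A\}.
$$

When $\chi=0$ and $i\notin A$, the $i$th coordinate of $\nabla\mathcal L$ is the residual $Y_i-\mathbb E_\vartheta\{\mu(\theta_i)\mid Y\}$. At the true parameter, $\nabla\mathcal L$ has mean zero given $Y_A$. No method trained on $Y_A$ can therefore predict it.

### 2.2 Goodness-of-fit testing

A Gaussian limit requires a direction that is spread over many observations. We measure this by the norm

$$
\|v\|_*=n^{1/4}\|Qv_\eta\|_4+\|v_\sigma\|_2,\qquad
Q=\begin{cases}I&\text{under Condition 1},\\(I+K)^{-1}&\text{under Condition 2}.\end{cases}
$$

It dominates $|v|:=\|Qv_\eta\|_2+\|v_\sigma\|_2$. The two are comparable when the entries of $Qv_\eta$ have similar sizes.

The direction must also be nearly orthogonal to the error in the initial fit. For a radius $r\ge1$, we describe the possible errors by

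$$
\mathcal D=\Big\{\mathbf X\zeta:\ \|\mathbf X\zeta\|_*\le r,\ \ \|\zeta\|_1\le r^2/\sqrt{n\log(np)}\Big\}.
$$

The usual rates of sparse estimation correspond to $r^2\asymp s\log(np)$.

**Algorithm 1. Goodness-of-fit testing.**

**Input:** data $(X,Y)$, a set $A$, and tuning parameters $r,m\ge1$ and $\tau>0$.

1. **Estimation.** Compute an estimate $\hat\xi$ of $\xi_0$ from $(X,Y_A)$. Put $\hat\vartheta=\mathbf X\hat\xi$ and $\hat J=J(\hat\vartheta)$.
2. **Residual prediction.** Apply any method to $(X,Y_A)$ to obtain a prediction $\hat f\in\mathbb R^n$ of $g$.
3. **Near orthogonalization.** Let $\hat w$ maximize $w^T\hat J\hat f$ subject to
$$w^T\hat Jw\le1,\qquad \sup_{\delta\in\mathcal D}|w^T\hat J\delta|\le\tau,\qquad\|w\|_*\le m.$$
4. **Test statistic.** Put $T=\nabla\mathcal L(\hat\vartheta)[\hat w]$.

**Output:** $p_{\rm value}=1-\Phi(T)$.

The programme in Step 3 is convex and always feasible. We write $\hat V=\hat w^T\hat J\hat w\le1$, and we condition on any external randomness used in Step 2.

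## 3 Theoretical guarantees

### 3.1 Quadratic approximation of the likelihood

**Definition 1.** We call $\mathcal L$ *$\epsilon$-quadratic* if the following hold for all responses, all $\vartheta,\vartheta'\in\Theta$ and all directions $v,v',w$.

(a) $|\nabla^3\mathcal L(\vartheta)[v',v,w]|\le\epsilon\|v'\|_*\|v\|_*\|w\|_*$.

(b) Under $\mathbb P_{\vartheta'}(\cdot\mid Y_A)$, the variable $-\nabla^2\mathcal L(\vartheta)[v,w]$ is sub-Gaussian with scale $\epsilon\|v\|_*\|w\|_*$. Its mean is within $\epsilon\|v\|_*\|w\|_*\|\vartheta-\vartheta'\|_*$ of $v^TJ(\vartheta)w$.

For independent logistic observations these properties hold with $\epsilon\asymp n^{-1/2}$. Put $M=K(I+K)^{-1}$.

**Theorem 1.** *Under Condition 1, $\mathcal L$ is $\epsilon$-quadratic with the following values of $\epsilon$.*

*(i) Let $\kappa$ be a constant bounding $\sum_{j\ne i}|K_{ij}|$ for all $i$ and all $\sigma\in\Sigma$. Then*

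$$
\epsilon=\begin{cases}Cn^{-1/2},&\kappa<8,\\ Cn^{-1/2}\log^2n,&\kappa=8,\\ Cn^{-4/\kappa},&\kappa>8.\end{cases}
$$

*(ii) Whatever the value of $\kappa$, we may take $\epsilon=Cn^{-1/2}$ in either of two cases:*

- *$b$ is the sum of independent random intercepts for two factors, crossed in any pattern, and each level occurs at most $C_0$ times;*
- *the indices lie in a metric space whose balls of radius $\varrho$ contain at most $C_0(1+\varrho)^{C_0}$ indices, and $|(K_l)_{ij}|\le C_0e^{-\mathrm{dist}(i,j)/C_0}$.*

*Under Condition 2, $\mathcal L$ is $\epsilon$-quadratic with the following values of $\epsilon$.*

*(iii) For every $K$, we may take $\epsilon=n^{o(1)}\{n^{-1/2}+\mathrm{lev}(K)^{1/2}\}$.*

*(iv) We may take $\epsilon=n^{-1/2+o(1)}$ if $\|M\|_{\infty\to\infty}\le1$. The same holds if $b$ is the sum of independent row and column intercepts in a complete two-way layout.*

We always take $\epsilon\ge n^{-1/2}$.

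The inequality in (iv) holds for random intercepts on clusters of any sizes. It also holds whenever $K^{-1}$ is diagonally dominant, because $M=(K^{-1}+I)^{-1}$. This covers proper conditional autoregressions with diagonally dominant precision on any graph, and stationary AR(1) processes arbitrarily close to a unit root.

Another example is a covariance given by the Green function of a transient symmetric Markov chain. Kill the chain at unit rate on the observed sites. The row sums of $M$ are then killing probabilities, so they are at most one. This includes the long-memory ARFIMA$(0,d,0)$ processes with $0<d<1/2$.

### 3.2 Size of the test

Let $\mathcal E$ be the event $\{\mathbf X(\hat\xi-\xi_0)\in\mathcal D\}$, and put $\Delta=\hat w^T\hat Jg$. Under the null, $\Delta=0$.

**Theorem 2.** *Assume Condition 1 or 2, and take $\epsilon$ from Theorem 1. Suppose that $\|g\|_*\le r$ and $m^3\epsilon r^2\le1$. Then, for every prediction method, on $\mathcal E$ and for all $|t|\le r$,*

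$$
\Big|\log\mathbb E_\vartheta\{e^{t(T-\Delta)}\mid Y_A\}-\frac{t^2\hat V}2\Big|\le|t|\,\omega,\qquad\text{where }\omega=\tau+18m^3\epsilon r^2. \tag{2}
$$

*In particular, under $H_0$ and on $\mathcal E$, we have $\mathbb P_\vartheta(T>z+\omega\mid Y_A)\le e^{-z^2/2}$ for $0\le z\le r$.*

Any initial estimator for which $\mathcal E$ is likely may be used. We next show that one exists. With $K$ at its true value, define

$$d_A(v)^2=v_A^T(I+K_{AA})^{-1}v_A+(|A|/n)\|v_\sigma\|_2^2 .$$

**Condition 3.**

(i) We have $1\le s\le n$, and the entries of $X$ and $\beta_0$ are at most $n$ in absolute value.

(ii) Every $\zeta$ with at most $2s+L$ non-zero entries satisfies
$$\|\mathbf X\zeta\|_*^2\le Cn\|\zeta\|_2^2,\qquad d_A(\mathbf X\zeta)^2\ge|A|\,\|\zeta\|_2^2/C.$$

(iii) For each $l\le L$ and each $S\in\{A,[n]\}$, the set $S$ contains at least $|S|/C_0$ disjoint pairs $\{i,j\}$ such that $(K_l)_{ij}\ge1/C_0$ and $(K_k)_{ij}=0$ for all $k\ne l$.

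Part (ii) consists of a sparse fourth moment bound and a sparse eigenvalue bound. Part (iii) identifies the variance components and is empty when $L=0$. In a crossed design it asks for pairs of observations that share exactly one factor.

**Proposition 1.** *Assume Condition 3 and either Condition 1 or 2, and suppose that $\|g\|_2^2\le s\log(np)$. Let $\hat\xi$ maximize $\ell_A(\mathbf X\xi)$ over those $\xi=(\beta,\sigma)\in(n^{-3}\mathbb Z)^{p+L}$ with*

$$\|\beta\|_0\le s,\qquad\|\beta\|_\infty\le n,\qquad\|X\beta\|_\infty\le C_0+1,\qquad\sigma\in\Sigma.$$

*Then $\mathbb P_\vartheta(\mathcal E)\ge1-3/n$ when $r^2=C(n/|A|)\,s\log(np)$, for a sufficiently large $C$.*

**Corollary 1.** *Assume $H_0$ and Condition 3, together with one of the following:*

- *Condition 1, with $|A|\asymp n$ and $\epsilon s\log(np)\to0$;*
- *Condition 2, with $\epsilon s\log(np)\le n^{-c}$ for some fixed $c>0$.*

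*Run Algorithm 1 with $\hat\xi$ and $r$ from Proposition 1, with $m$ fixed and $\tau\to0$. Then, for $\alpha<1/2$ and uniformly over prediction methods,*

$$\mathbb P(p_{\rm value}\le\alpha)\le\alpha+o(1).$$

*If also $\hat V\to1$ in probability, then $T$ converges in distribution to $N(0,1)$.*

### 3.3 Power analysis

The part of $g$ that can be absorbed by changing $(\beta,\sigma)$ carries no evidence against $H_0$. Let $h$ be the remainder, and let $\rho^2=h^TJ(\vartheta)h>0$ be its information. We require

$$
h-g\in\mathcal D,\qquad\|h\|_*\le m\rho,\qquad\sup_{\delta\in\mathcal D}|h^TJ(\vartheta)\delta|\le\tau\rho/2. \tag{3}
$$

Thus $g$ has an approximately sparse projection on the covariates, and the remainder is spread out. A similar sparsity assumption gives efficiency of the de-biased Lasso (van de Geer et al., 2014). It was not needed for size.

We measure the prediction error up to scale and up to the error of the initial fit:

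$$\mathrm{err}=\inf_{c>0,\ \delta\in\mathcal D}\big\|\hat J^{1/2}(c\hat f-g-\delta)\big\|_2\le C\|\hat f-g\|_2 .$$

**Theorem 3.** *Assume the conditions of Theorem 2 and $\tau\ge8m\epsilon r^2$. On $\mathcal E$, every $h$ satisfying (3), which may depend on $Y_A$, gives*

$$\Delta\ge(1-8m^2\epsilon r)\rho-2\,\mathrm{err}-3\tau .$$

For summable covariances this bound is sharp. Let $\mathcal I$ be the Fisher information of the full sample at $\vartheta$, and let $\bar J=\mathbb E_\vartheta J(\vartheta)$.

**Theorem 4.** *Assume Conditions 1 and 3 and $\|g\|_*^2\le s\log(np)$. Take $\hat\xi$ and $r$ from Proposition 1. Let $|A|/n\to0$, $m\to\infty$ and $\tau\to0$, with $m^3\epsilon r^2=o(\tau)$. Suppose that there is a non-random $h$ such that $\vartheta-h$ satisfies $H_0$, and*

$$
h-g\in\mathcal D,\qquad 1/C\le\|h\|_*\le C\|h\|_2,\qquad\|\mathbf X^T\bar Jh\|_\infty\le C\|h\|_2\sqrt{\log(np)} .
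$$

*Put $\rho_0^2=h^T\mathcal Ih$. Then $\rho_0\asymp\|h\|_2$, and the following hold.*

*(a) If $\mathrm{err}=o_P(\rho_0)$, then $T-\Delta$ converges in distribution to $N(0,1)$, and $\Delta/\rho_0\to1$ in probability.*

*(b) If $\rho_0$ is bounded, every test of $H_0$ with asymptotic level $\alpha$ has power at most $\Phi(\rho_0-z_\alpha)+o(1)$. If $\rho_0\to\infty$, every test of level $\exp\{-(1+c)\rho_0^2/2\}$, with $c>0$ fixed, has power tending to zero.*

The requirements on $|A|$, $m$ and $\tau$ are compatible whenever $\epsilon s\log(np)\to0$.

Bounded $\rho_0$ corresponds to departures of size $n^{-1/2}$ per observation. In that case (a) applies to a correctly prespecified direction, and the test attains the envelope in (b). When $\rho_0\to\infty$, the direction may be learned from the data. Provided that $\rho_0\le r$, the conditional tail bound in Theorem 2 then matches the exponent in (b).

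The likelihood expansion behind (b) also applies with $A=\emptyset$. Under Condition 1 alone, and for bounded $\|h\|_*$, it shows that $\ell_{[n]}(\vartheta+h)-\ell_{[n]}(\vartheta)$ is asymptotically $N(-h^T\mathcal Ih/2,\ h^T\mathcal Ih)$. This is local asymptotic normality, jointly in the fixed effects and the variance components.

Under strong dependence, the next result gives the order of $\rho$.

**Proposition 2.** *In case (iv) of Theorem 1, there is a sequence $\pi_n=n^{-o(1)}$ with the following property. If $\pi\le\pi_n$, then with probability tending to one,*

$$h^TJ(\vartheta)h\ge n^{-o(1)}\|Qh\|_2^2\qquad\text{for all }h\text{ with }\|h\|_*\le C_0\|Qh\|_2 .$$

For example, an interaction contrast in a two-way layout has $Qh=h$. Its information is then within a factor $n^{o(1)}$ of that in a model without random effects.

## 4 Discussion

Residual prediction does not require independent samples. It is enough that the conditional log-likelihood be nearly quadratic. This holds for logistic mixed models with summable covariances and for several strongly dependent families.

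The results have limits.

- The training responses enter the statistic only through conditioning. We have not shown that the same responses can be used both to learn a direction and to test it.
- Under Condition 2 the covariance must be known. Conditioning on a random subset also removes most of the information about departures in the high-variance directions of $K$.
- Dense matrices with neither bounded row sums nor small leverage, such as some genomic relationship matrices, are in general not covered.
- We assume exact likelihood calculations, and the estimator in Proposition 1 is combinatorial. The likelihood derivatives can be expressed through log-concave expectations, which suggests a Monte Carlo implementation. We have not analysed one or carried out simulations.

## 5 Proofs

### 5.1 Proofs for Section 3.1

**Proof of Theorem 1.** Fix $S\in\{A,[n]\}$ and a response vector $y$. The *posterior* is the law of the random effects reweighted by $\exp\{-\sum_iU_i(\theta_i)\}$, and $\langle\cdot\rangle$ denotes its expectation. Write $R=(-U_i'(\theta_i))_i$ and $W=\mathrm{diag}(U_i''(\theta_i))$.

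Put $N=K$ under Condition 1 and $N=M$ under Condition 2. In both cases $N$ commutes with $Q$. Call a diagonal matrix $W$ *admissible* if

$$0\preceq W\preceq I/4\quad\text{(Condition 1)},\qquad\mu_*D_A\preceq W\preceq I\quad\text{(Condition 2)},$$

where $\mu_*=\mu'(a_n+1)=n^{-o(1)}$. The matrix $\mathrm{diag}(U_i''(\theta_i))$ is always admissible. Every admissible $W$ satisfies

$$Q+N^{1/2}WN^{1/2}\succeq\gamma I. \tag{4}$$

Here $\gamma=1$ under Condition 1. Under Condition 2, Lemma 1 gives $\gamma=n^{-o(1)}$.

*Step 1: a linear differential equation.* For a continuous admissible path $(W_t)$, let $P_t$ solve

$$\dot P_t=-(Q+NW_t)P_t,\qquad P_0=N.$$

We can write $P_t=N^{1/2}\Psi_tN^{1/2}$, where $\dot\Psi_t=-(Q+N^{1/2}W_tN^{1/2})\Psi_t$ and $\Psi_0=I$. By (4) and Riesz–Thorin interpolation,

$$
\|P_t\|_{2\to2}\le Ce^{-\gamma t},\qquad\|P_t\|_{4\to4}\le Ce^{-\gamma t/2}\|P_t\|_{\infty\to\infty}^{1/2}. \tag{5}
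$$

Define

$$\Lambda=\Big(1+\int_0^\infty\sup\|P_t\|_{4\to4}\,dt\Big)^2,$$

where the supremum is over admissible paths and $\sigma\in\Sigma$. Steps 2–4 prove the theorem with $\epsilon=C\Lambda/\sqrt n$. We first bound $\Lambda$ in each case. By (5), a bound $\|P_t\|_{\infty\to\infty}\le C$ for all $t$ gives $\Lambda\le C$.

*Case (i).* The diagonal entries of $-(I+KW_t)$ are at most $-1$, and its off-diagonal absolute row sums are at most $\kappa/4$. Hence $\|P_t\|_{\infty\to\infty}\le Ce^{(\kappa/4-1)t}$. Also $\|P_t\|_{4\to4}\le n^{1/4}\|P_t\|_{2\to2}$. Therefore

$$\|P_t\|_{4\to4}\le Ce^{-t}\min(e^{\kappa t/8},n^{1/4}).$$

Split the integral at $t=2\kappa^{-1}\log n$. This bounds $\Lambda$ by $C$, $C\log^2n$ and $Cn^{1/2-4/\kappa}$ in the three ranges of $\kappa$.

*Case (ii), crossed factors.* Write $K=ZVZ^T$, where $Z$ is the incidence matrix of observations and levels, and $V$ is diagonal. Then $P_t=Z\tilde\Psi_tVZ^T$, where $\tilde\Psi_t$ is the propagator of $-(I+VZ^TW_tZ)$.

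Each row of $Z$ contains two ones. Hence each diagonal entry of $Z^TW_tZ$ equals the sum of the other entries in its row, all of which are non-negative. It follows that $\|\tilde\Psi_t\|_{\infty\to\infty}\le e^{-t}$, and bounded replication gives $\|P_t\|_{\infty\to\infty}\le C$.

*Case (ii), exponential decay.* The norm $\max_i\sum_j|B_{ij}|e^{\mathrm{dist}(i,j)/(2C_0)}$ on matrices $B$ is submultiplicative, and is at most $C$ for $B=K$. By Grönwall's inequality it is at most $Ce^{Ct}$ for $B=P_t$.

Thus, for a large constant $C'$, the entries in row $i$ at distance more than $C't$ from $i$ have absolute sum at most $C$. By Cauchy–Schwarz and (5), the other entries have absolute sum at most $C(1+t)^{C_0/2}e^{-t}$. Again $\|P_t\|_{\infty\to\infty}\le C$.

*Case (iii).* The rows of $M^{1/2}$ have Euclidean norm at most $\mathrm{lev}(K)^{1/2}$. Hence $\|P_t\|_{\infty\to\infty}\le\{n\,\mathrm{lev}(K)\}^{1/2}$, and so $\Lambda\le C[1+\{n\,\mathrm{lev}(K)\}^{1/2}]$.

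*Case (iv).* Since $Q=I-M$, we have $\dot P_t=-P_t+M(I-W_t)P_t$. If $\|M\|_{\infty\to\infty}\le1$, this gives $\|P_t\|_{\infty\to\infty}\le1$.

For the two-way layout, let $\Pi_1$, $\Pi_2$ and $\Pi_0$ replace each entry by its row mean, its column mean and the overall mean. Then

$$M=\alpha_1(\Pi_1-\Pi_0)+\alpha_2(\Pi_2-\Pi_0)+\alpha_0\Pi_0,\qquad\alpha_0,\alpha_1,\alpha_2\in[0,1].$$

Let $\|f\|_\infty\le1$ and $q=P_tf$. Then $q=(\Pi_1+\Pi_2-\Pi_0)q$ and $\|q\|_2\le\sqrt ne^{-\gamma t}$. The vector $q_1=\Pi_1q$ satisfies

$$\dot q_1=\{-q_1+\alpha_1\Pi_1(I-W_t)q_1\}+\alpha_1\Pi_1(I-W_t)(q-q_1)+(\alpha_0-\alpha_1)\Pi_0(I-W_t)q.$$

The term in braces multiplies each row value of $q_1$ by a non-positive number. Since $q-q_1$ depends only on the column, each of the other two terms has supremum norm at most $\|q\|_2/\sqrt n$. Hence $\|q_1\|_\infty\le5+2/\gamma$. The same bound holds for $\Pi_2q$, so $\|P_t\|_{\infty\to\infty}\le C$.

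*Step 2: sensitivity of a diffusion.* For a random process $F$, let $[F]_k=\sup_t(\mathbb E\|F_t\|_k^k)^{1/k}$. Suppose that $\dot q=-(Q+NW_t)q+Nf_t$ with $q_0=0$, where $W$ is admissible and both $W$ and $f$ may be random. Variation of constants and Minkowski's inequality give

$$[q]_2\le C[f]_2,\qquad[q]_4\le\Lambda^{1/2}[f]_4. \tag{6}$$

We run a Langevin diffusion whose stationary law is the posterior. It starts at zero and uses the same Brownian motion for every $\vartheta$. Superscripts denote its pathwise derivatives in $\vartheta$. We claim that $F=\theta$ and $F=R$ satisfy

$$
[F^v]_2\le C|v|,\qquad[F^v]_4\le C\Lambda^{1/2}n^{-1/4}\|v\|_*,\qquad[F^{vw}]_2\le C\Lambda n^{-1/2}\|v\|_*\|w\|_*. \tag{7}
$$

With products taken coordinatewise, $R^v=-W\theta^v$ and $R^{vw}=-W\theta^{vw}-U'''\theta^v\theta^w$. Since $U'''$ is bounded, it suffices to prove (7) for $\theta$.

Under Condition 1, put $\sigma_{L+1}=1$ and write $\theta=\eta+\sum_l\sigma_lz_l$, where $z_l=K_l^{1/2}u_l$. The diffusion is

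$$du_l=(-u_l+\sigma_lK_l^{1/2}R)\,dt+\sqrt2\,dB_l.$$

Let $(\mathcal SF)_t=\int_0^te^{-(t-t')}F_{t'}\,dt'$. Then

$$z_l=z_l^0+\sigma_lK_l\mathcal SR,\qquad\theta=\eta+\sum_l\sigma_lz_l^0+K\mathcal SR.$$

The Gaussian processes $z_l^0$ do not depend on $\vartheta$, and $[z_l^0]_k+[R]_k\le Cn^{1/k}$ for $k=2,4$. Differentiating gives

$$
\begin{aligned}
\theta^v+K\mathcal S(W\theta^v)&=v_\eta+\sum_l\sigma_l^vz_l^0+K^v\mathcal SR,\\
\theta^{vw}+K\mathcal S(W\theta^{vw})&=-K\mathcal S(U'''\theta^v\theta^w)+K^v\mathcal SR^w+K^w\mathcal SR^v+K^{vw}\mathcal SR.
\end{aligned}
$$

If $x+K\mathcal S(Wx)=f$, then $q=x-f$ solves $\dot q=-(I+KW)q-KWf$. By (6), $[x]_2\le C[f]_2$ and $[x]_4\le2\Lambda^{1/2}[f]_4$.

The scaling of $\vartheta$ gives

$$|\sigma_l^v|+\|K^v\|_{k\to k}\le Cn^{-1/2}\|v_\sigma\|_2,\qquad\|K^{vw}\|_{2\to2}\le Cn^{-1}\|v_\sigma\|_2\|w_\sigma\|_2.$$

The first right-hand side therefore has $[\cdot]_2\le C|v|$ and $[\cdot]_4\le Cn^{-1/4}\|v\|_*$. This proves the first two bounds in (7). The second right-hand side has $[\cdot]_2\le C[\theta^v]_4[\theta^w]_4+Cn^{-1/2}|v||w|$, which proves the third. The formula for $z_l$ shows that (7) also holds for $F=z_l$.

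Under Condition 2, write $\theta=Q\eta+M^{1/2}u$ with $u\sim N(M^{1/2}\eta,Q^{-1})$. This gives $\theta\sim N(\eta,K)$. Up to a quadratic function of $\eta$ that does not depend on $S$ or $y$,

$$\ell_S=\log\int\exp\Big\{-\tfrac12u^TQu+u^TM^{1/2}Q\eta-\sum_iU_i(\theta_i)\Big\}\,du. \tag{8}$$

The diffusion is $du=\{-Qu+M^{1/2}(Q\eta+R)\}\,dt+\sqrt2\,dB$. Hence $\theta^v=Qv+q$, where

$$\dot q=-(Q+MW)q+M(I-W)Qv,\qquad\dot\theta^{vw}=-(Q+MW)\theta^{vw}-M(U'''\theta^v\theta^w).$$

Both processes start at zero, so (7) follows from (6).

In both cases the potential is strongly convex by (4). Under synchronous coupling, the distance to a stationary copy is at most $e^{-\gamma t}$ times an initial distance with Gaussian tails. For fixed $n$, expectations of the functions used below therefore converge to their posterior values as $t\to\infty$, locally uniformly in $\vartheta$. Bounds on first and second derivatives pass to this limit, because they are equivalent to bounds on first and second differences.

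*Step 3: derivatives of the likelihood.* Under Condition 1,

$$\nabla\ell_S[v']=\Big\langle R^T\Big(v'_\eta+\sum_l\sigma_l^{v'}z_l\Big)\Big\rangle.$$

Under Condition 2, the derivative of the right-hand side of (8) is $(Qv')^T\langle\theta-Q\eta+R\rangle$. The omitted quadratic function cancels in $\mathcal L$.

Differentiate the finite-time versions of these expressions once and twice. Using (7), Cauchy–Schwarz and, under Condition 1, $[R]_2+[z_l]_2\le C\sqrt n$, we obtain

$$
|\nabla^2\mathcal L[v',v]|\le C|v'||v|,\qquad|\nabla^3\mathcal L[v',v,w]|\le C\Lambda n^{-1/2}|v'|\,\|v\|_*\|w\|_*. \tag{9}
$$

This proves part (a) of Definition 1. Under Condition 1, the bounds (9) also hold for each $\ell_S$ separately.

*Step 4: concentration of the Hessian.* For $k\in S$, let $y^{(k)}$ be $y$ with its $k$th entry flipped. Then

$$\ell_S(\vartheta;y^{(k)})-\ell_S(\vartheta;y)=\log\langle e^{(1-2y_k)\theta_k}\rangle .$$

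The posterior on the right is the same for every $k$, so one diffusion controls all these differences.

At finite time, let $\phi_k=e^{(1-2y_k)\theta_k}/\mathbb Ee^{(1-2y_k)\theta_k}$. The mixed derivative of $\log\mathbb Ee^{(1-2y_k)\theta_k}$ is $\pm\mathbb E(\phi_k\theta_k^{vw})$ plus the covariance of $\theta_k^v$ and $\theta_k^w$ under the density $\phi_k$. Its absolute value is therefore at most

$$\|\phi_k\|_{L^2}\big(\|\theta_k^{vw}\|_{L^2}+\|\theta_k^v\|_{L^4}\|\theta_k^w\|_{L^4}\big).$$

The posterior is a log-concave reweighting of the Gaussian prior. By fact (F2) in the Appendix, $\theta_k$ is sub-Gaussian with scale $K_{kk}^{1/2}$ under it. Hence $\lim_t\|\phi_k\|_{L^2}\le e^{K_{kk}}$. Squaring, summing over $k$ and applying (7) gives, for every $y$,

$$
\sum_{k\in S}\big\{\nabla^2\ell_S(\vartheta;y^{(k)})[v,w]-\nabla^2\ell_S(\vartheta;y)[v,w]\big\}^2\le\frac{C\Lambda^2}{n}\|v\|_*^2\|w\|_*^2. \tag{10}
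$$

Lemma 2 now gives the sub-Gaussian claim in (b) for $G=-\nabla^2\mathcal L(\vartheta)[v,w]$.

For the mean, put $\vartheta_t=\vartheta+t(\vartheta'-\vartheta)$. Then

$$\frac d{dt}\mathbb E_{\vartheta_t}(G\mid Y_A)=\mathrm{Cov}_{\vartheta_t}\{G,\ \nabla\mathcal L(\vartheta_t)[\vartheta'-\vartheta]\mid Y_A\}.$$

By (9), the score has variance at most $C\|\vartheta'-\vartheta\|_*^2$. Cauchy–Schwarz and integration over $t\in[0,1]$ complete the proof. ∎

### 5.2 Proofs for Section 3.2

**Proof of Theorem 2.** Condition on $Y_A$, so that $w=\hat w$ and $\delta=\vartheta-\hat\vartheta$ are fixed. On $\mathcal E$ we have $\|\delta\|_*\le2r$, so $\|\delta+t'w\|_*\le3mr$ for $|t'|\le r$. Since $mr\le\epsilon^{-1/2}\le n^{1/4}$, all parameters used below lie in $\Theta$.

Put $G=-\nabla^2\mathcal L(\hat\vartheta)[w,\delta+tw/2]$. By Definition 1(a),

$$\mathcal L(\vartheta+tw)-\mathcal L(\vartheta)=\int_0^t\nabla\mathcal L(\hat\vartheta+\delta+t'w)[w]\,dt'=tT-tG+\mathrm{rem},$$

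where $|\mathrm{rem}|\le4.5\,m^3\epsilon r^2|t|$. The left-hand side is a conditional log-likelihood ratio. Changing measure therefore gives

$$\big|\log\mathbb E_\vartheta(e^{tT}\mid Y_A)-\log\mathbb E_{\vartheta+tw}(e^{tG}\mid Y_A)\big|\le4.5\,m^3\epsilon r^2|t|.$$

Now apply Definition 1(b) under $\vartheta+tw$. The mean of $G$ is within $9m^3\epsilon r^2$ of $w^T\hat J(\delta+tw/2)$, and its scale is at most $3m^2\epsilon r$. Its centred cumulant generating function at $t$ thus lies between $0$ and $4.5\,t^2m^4\epsilon^2r^2\le4.5\,m^3\epsilon r^2|t|$. Adding the three errors yields

$$
\Big|\log\mathbb E_\vartheta(e^{tT}\mid Y_A)-t\,w^T\hat J\delta-\frac{t^2}2w^T\hat Jw\Big|\le18m^3\epsilon r^2|t|. \tag{11}
$$

So far we have used only that $w$ and $\delta$ are functions of $Y_A$ with $\|w\|_*\le m$ and $\|\delta\|_*\le2r$.

On $\mathcal E$ we also have $\delta-g\in\mathcal D$, so $|w^T\hat J\delta-\Delta|\le\tau$. This proves (2). The tail bound follows from Markov's inequality with $t=z$. ∎

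**Proof of Proposition 1.** We use the standard argument for maximum likelihood over a finite set (Barron and Cover, 1991). The function $q_\vartheta=e^{\ell_A(\vartheta)}$ of $y_A$ has total mass at most one. At the true parameter, the mass function of $Y_A$ is at most $2q_\vartheta$.

Round $\xi_0$ towards zero to a grid point $\xi^\circ$, and put $\vartheta^\circ=\mathbf X\xi^\circ$. This point is feasible and $\|\vartheta-\vartheta^\circ\|_2\le\|g\|_2+1$. By (9) or Lemma 3,

$$q_\vartheta^2/q_{\vartheta^\circ}\le e^{C\|\vartheta-\vartheta^\circ\|_2^2}\,q_{2\vartheta-\vartheta^\circ}.$$

Sum over $y_A$ and apply Markov's inequality. With probability at least $1-2/n$, we get $\ell_A(\vartheta^\circ)\ge\ell_A(\vartheta)-t_0$, where $t_0=Cs\log(np)$.

We next claim that every feasible $\vartheta'$ satisfies

$$\sum_{y_A}(q_\vartheta q_{\vartheta'})^{1/2}\le2\exp\{-d_A(\vartheta-\vartheta')^2/C\}. \tag{12}$$

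Under Condition 2, Lemma 3 bounds the summand by $q_{(\vartheta+\vartheta')/2}\exp\{-\mu_*d_A(\vartheta-\vartheta')^2/8\}$. This proves (12).

Under Condition 1, take $H_A$ from Lemma 4, and let $a$ be the unit vector along $\mathbb E_\vartheta H_A-\mathbb E_{\vartheta'}H_A$. By Lemma 2, $a^TH_A$ is sub-Gaussian with scale $C$ under both laws. Let $B$ be the event that it exceeds the midpoint of its two means. By Cauchy–Schwarz, the left-hand side of (12) is at most $\mathbb P_\vartheta(B^c)^{1/2}+\mathbb P_{\vartheta'}(B)^{1/2}$. Lemma 4 now gives (12).

By Markov's inequality and (12),

$$\mathbb P_\vartheta\{\ell_A(\vartheta')\ge\ell_A(\vartheta)-t_0\}\le4\exp\{t_0/2-d_A(\vartheta-\vartheta')^2/C\}.$$

There are at most $e^{Cs\log(np)}$ feasible points. A union bound gives $d_A(\hat\vartheta-\vartheta)^2\le Cs\log(np)$ with probability at least $1-3/n$.

Since $d_A(g)\le\|g\|_2$, Condition 3(ii) then gives

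$$\|\hat\xi-\xi_0\|_2^2\le Cs\log(np)/|A|.$$

The vector $\hat\xi-\xi_0$ has at most $2s+L$ non-zero entries. The two inequalities defining $\mathcal D$ follow from Condition 3(ii) and Cauchy–Schwarz. ∎

**Proof of Corollary 1.** We have $\mathbb P(\mathcal E)\to1$ and $\omega\to0$. Take any sequence of prediction methods and any sequence of values of $Y_A$ in $\mathcal E$. Pass to a subsequence along which $\hat V\to V\in[0,1]$.

By (2), the conditional moment generating function of $T$ converges on $[-1,1]$ to that of $N(0,V)$. Hence the conditional law converges to $N(0,V)$. As $z_\alpha>0$, the limiting rejection probability is at most $\alpha$. The sequences were arbitrary, so both claims follow. ∎

### 5.3 Proofs for Section 3.3

**Proof of Theorem 3.** On $\mathcal E$, the two parts of Definition 1 give

$$|v^T\{J(\vartheta)-\hat J\}w|\le4\epsilon r\|v\|_*\|w\|_*. \tag{13}$$

Put $e_0=4m^2\epsilon r$ and $w^\circ=h/\{(1+e_0)\rho\}$. By (3) and (13),

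$$|h^T\hat Jh-\rho^2|\le e_0\rho^2,\qquad\|w^\circ\|_*\le m,\qquad\sup_{\delta\in\mathcal D}|w^{\circ T}\hat J\delta|\le\tau/2+4m\epsilon r^2\le\tau.$$

Thus $w^\circ$ is feasible in Step 3, and $w^{\circ T}\hat Jh\ge(1-2e_0)\rho$.

For $c>0$ and $\delta\in\mathcal D$, let $e_1=\|\hat J^{1/2}(c\hat f-g-\delta)\|_2$. Using the constraints and the optimality of $\hat w$,

$$\Delta\ge c\,\hat w^T\hat J\hat f-\tau-e_1\ge c\,w^{\circ T}\hat J\hat f-\tau-e_1\ge w^{\circ T}\hat Jh-3\tau-2e_1 .$$

Taking the infimum of $e_1$ proves the result. ∎

**Proof of Theorem 4.** By (9), $\rho_0\le C\|h\|_2$. For the reverse bound, apply Lemma 4 with $S=[n]$ to $\vartheta$ and $\vartheta+th$, and let $t\to0$. This gives a unit vector $a$ such that

$$\|h\|_2/C\le\mathrm{Cov}_\vartheta(a^TH_{[n]},\nabla\ell_{[n]}[h])\le C\rho_0 .$$

The last inequality uses Lemma 2. Thus $\rho_0\asymp\|h\|_2$.

The Kullback–Leibler divergence between Bernoulli laws with logits $t$ and $t'$ is at most $(t-t')^2/8$. Condition on the standardized random effects $z_l$. The divergence between the laws of $Y_A$ at $\vartheta$ and $\vartheta-th$ is then seen to be at most

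$$Ct^2\{\|h_A\|_2^2+(|A|/n)\|h_\sigma\|_2^2\}\le Ct^2(|A|/n)^{1/2}\|h\|_*^2=t^2\,o(\rho_0^2). \tag{14}$$

Letting $t\to0$ bounds the information in $Y_A$, so $h^T\bar Jh=(1+o(1))\rho_0^2$.

By (10) and the unconditional form of Lemma 2, $\nabla^2\mathcal L[v,h]$ is sub-Gaussian with scale $C\epsilon\|v\|_*\|h\|_*$. By Jensen's inequality, so is $v^TJ(\vartheta)h$. Taking $v=h$ shows that $\rho/\rho_0\to1$ in probability.

Each column of $\mathbf X$ has $\|\cdot\|_*\le C\sqrt n$. A union bound over the columns gives, with probability tending to one,

$$\sup_{\delta\in\mathcal D}|h^TJ(\vartheta)\delta|\le\frac{r^2\,\|\mathbf X^TJ(\vartheta)h\|_\infty}{\sqrt{n\log(np)}}\le C\epsilon r^2\rho_0=o(\tau\rho_0).$$

Hence (3) holds with probability tending to one.

(a) Theorem 3 gives $\Delta\ge(1-o_P(1))\rho_0$. On the other hand, by (13),

$$\Delta\le\hat V^{1/2}(h^T\hat Jh)^{1/2}+\tau=\{\hat V^{1/2}+o_P(1)\}\rho_0 .$$

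Since $\hat V\le1$, both $\hat V$ and $\Delta/\rho_0$ tend to one in probability. The normal limit follows from (2).

(b) Apply (11) with $\hat\vartheta=\vartheta$, $w=h/\rho_0$, $r=1$ and $m=C$. It shows that $\nabla\mathcal L(\vartheta)[h]/\rho_0$ converges in distribution to $N(0,1)$. Since $\|h\|_*\le2r$, we have $\epsilon\rho_0\to0$. Definition 1 therefore gives

$$\mathcal L(\vartheta)-\mathcal L(\vartheta-h)=\nabla\mathcal L(\vartheta)[h]+\rho_0^2/2+o_P(\rho_0^2).$$

By Pinsker's inequality, a log-likelihood ratio with mean $k$ has mean absolute value at most $k+\sqrt{2k}$. So (14) gives $\ell_A(\vartheta)-\ell_A(\vartheta-h)=o_P(\rho_0^2)$. The full log-likelihood ratio $\mathrm{LR}=\ell_{[n]}(\vartheta)-\ell_{[n]}(\vartheta-h)$ thus has the same expansion.

If $\rho_0$ is bounded, Le Cam's first and third lemmas and the Neyman–Pearson lemma give the stated envelope. If $\rho_0\to\infty$, note that a test of level $\alpha$ has power at most $\mathbb P_\vartheta(\mathrm{LR}>t)+\alpha e^t$ for every $t$. Take $t=(1+c/2)\rho_0^2/2$. ∎

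**Proof of Proposition 2.** Let $\bar H=\mathbb E_\vartheta(-\nabla^2\ell_{[n]}\mid Y_A)$, so that $J=\bar H+\nabla^2\ell_A$. By Lemma 3, $\bar H^{-1}=K+E$ with $\|E\|_{2\to2}\le1/\mu_*$. Thus $Qh=(M+QE)\bar Hh$, and

$$\|\bar Hh\|_2\ge\mu_*\|Qh\|_2/2 .$$

We have $\nabla\ell_S=\langle R\rangle$ and $R^h=-W\theta^h$. For $S=[n]$, inequality (4) holds with $\gamma=\mu_*$. Steps 1 and 2 above then give $\|\bar Hh\|_4\le C'n^{-1/4}\|h\|_*$, where $C'=n^{o(1)}$ does not depend on $\pi$. By Hölder's inequality,

$$\|D_A\bar Hh\|_2\le C'C_0(2\pi)^{1/4}\|Qh\|_2.$$

Choose $\pi_n$ so that $C'C_0(2\pi_n)^{1/4}=\mu_*/8$.

For $S=A$ and $i\notin A$, we have $W_{ii}=\chi''(\theta_i)$, which vanishes if $\|\theta\|_\infty\le a_n$. Under Condition 2, the bound $\|\theta^h\|_2\le C\|Qh\|_2$ from Step 2 holds pathwise. Therefore

$$\|D_{A^c}\nabla^2\ell_A\,h\|_2\le C\,\mathbb P_\vartheta(\|\theta\|_\infty>a_n\mid Y_A)\,\|Qh\|_2.$$

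By Markov's inequality, the conditional probability is at most $n^{-1/2}$ with probability tending to one. On that event, $\|D_{A^c}Jh\|_2\ge\mu_*\|Qh\|_2/4$. Finally, Lemma 3 gives $0\preceq J\preceq I$, so $h^TJh\ge\|Jh\|_2^2$. ∎

## A Appendix: Auxiliary lemmas

We use three published inequalities.

**(F1)** Suppose that $F:\{0,1\}^n\to\mathbb R$ satisfies $\sum_k\{F(y^{(k)})-F(y)\}^2\le\nu^2$ for all $y$. Under any product measure, $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2\nu^2)}$ (Boucheron et al., 2013, Theorem 6.7). Hence $F$ is sub-Gaussian with scale a universal multiple of $\nu$.

**(F2)** Under a density proportional to $e^{-V}$ with $\nabla^2V\succeq\gamma I$, every $\nu$-Lipschitz function is sub-Gaussian with scale $\nu/\sqrt\gamma$ (Bakry et al., 2014, Sections 5.4 and 5.7).

**(F3)** Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\varrho$, whose mean is $I$. Its least eigenvalue is below $1/2$ with probability at most $ne^{-1/(8\varrho)}$ (Tropp, 2012, Section 5).

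The first lemma uses the ridge leverage sampling argument; see Alaoui and Mahoney (2015).

**Lemma 1.** *Under Condition 2, with probability at least $1-2/n$, we have $\pi n/2\le|A|\le2\pi n$, and (4) holds for all admissible $W$ with $\gamma=\mu_*\pi/(32C_0\log n)$.*

*Proof.* The bounds on $|A|$ follow from Chernoff's inequality. Let $k_i$ be the columns of $K^{1/2}$, so that $\|k_i\|_2^2\le C_0$. Put $\lambda=\pi/(16C_0\log n)$ and $B=I+\lambda K$. The matrix

$$B^{-1}+\frac\lambda\pi\sum_{i\in A}B^{-1/2}k_ik_i^TB^{-1/2}$$

has mean $I$. Its random summands have norm at most $1/(16\log n)$, and $B^{-1}$ can be split into pieces of that size. By (F3), with probability at least $1-1/n$,

$$I+K^{1/2}D_AK^{1/2}\succeq B/2\succeq(\lambda/2)(I+K).$$

Multiply by $\mu_*$ and conjugate by $Q^{1/2}$ to obtain (4). ∎

**Lemma 2.** *Let $F$ be as in (F1). For every $\vartheta\in\Theta$, $F(Y)$ is sub-Gaussian with scale $C\nu$ under $\mathbb P_\vartheta(\cdot\mid Y_A)$. Under Condition 1 this also holds unconditionally.*

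*Proof.* Given $\theta$ and $Y_A$, the remaining responses are independent, so (F1) applies. Let $\bar F(\theta)=\mathbb E(F\mid\theta,Y_A)$. For $k\notin A$, its $k$th partial derivative is $\mu'(\theta_k)$ times the expected change in $F$ when $y_k$ moves from 0 to 1. Hence $\|\nabla\bar F\|_2\le\nu/4$.

In the coordinates $u$ of Step 2, $\theta$ is a $C$-Lipschitz function of $u$. By (4), the law of $u$ given $Y_A$ satisfies the hypothesis of (F2). So $\bar F$ is sub-Gaussian with scale $C\nu$. Multiplying the two moment generating function bounds proves the first claim. For the second, take $A=\emptyset$. ∎

**Lemma 3.** *Under Condition 2, for $S\in\{A,[n]\}$ and all $v$,*

$$v_S^T(\mu_*^{-1}I+K_{SS})^{-1}v_S\le-\nabla^2\ell_S[v,v]\le v^T(I+K)^{-1}v .$$

*Proof.* Write $\exp\{-\sum_iU_i(\theta_i)\}=e^{-\mu_*\|\theta_S\|_2^2/2}\psi(\theta)$, where $\psi$ is log-concave. Completing the square gives

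$$e^{\ell_S}\propto\exp\{-\tfrac12\eta_S^T(\mu_*^{-1}I+K_{SS})^{-1}\eta_S\}\;\mathbb E\psi(B\eta+b'),$$

for a matrix $B$ and a Gaussian vector $b'$ that do not depend on $\eta$. The last factor is log-concave by Prékopa's theorem, which proves the lower bound.

For the upper bound, extract $e^{-\|\theta\|_2^2/2}$ instead. The remaining factor is log-convex, and so is its expectation, by Hölder's inequality. ∎

**Lemma 4.** *Assume Conditions 1 and 3(iii), and let $S\in\{A,[n]\}$. Let $H_S$ be the vector consisting of $Y_i$ for $i\in S$, and of $Y_iY_j$ for the pairs in Condition 3(iii). If $\vartheta,\vartheta'\in\Theta$ have linear predictors bounded by $C_0+1$, then*

$$\|\eta_S-\eta'_S\|_2^2+|S|\,\|\sigma-\sigma'\|_2^2\le C\,\|\mathbb E_\vartheta H_S-\mathbb E_{\vartheta'}H_S\|_2^2 .$$

*For every unit vector $a$, the function $a^TH_S$ satisfies the hypothesis of (F1) with $\nu=C$.*

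*Proof.* The last claim holds because each index lies in at most $L$ pairs.

Let $e_i$ and $e_{ij}$ be the absolute differences between the two expectations of $Y_i$ and of $Y_iY_j$. On bounded sets, $\mathbb EY_i$ is Lipschitz in $\sigma$, and its derivative in $\eta_i$ is bounded below. Hence

$$|\eta_i-\eta_i'|\le C(e_i+\|\sigma-\sigma'\|_2). \tag{15}$$

This suffices if $\sigma=\sigma'$. Otherwise, let $l$ maximize $|\log(\sigma_l'/\sigma_l)|$, and call the maximum $t_1$. By symmetry we may suppose that $\sigma_l'>\sigma_l$. Join $\sigma$ to $\sigma'$ by the path

$$\sigma_k(t)=\sigma_ke^{c_kt},\qquad0\le t\le t_1,\qquad|c_k|\le c_l=1,\qquad c_{L+1}=0.$$

Along this path, adjust $\eta_i(t)$ so that $\mathbb EY_i$ stays fixed. The adjusted values remain bounded.

Take a pair $\{i,j\}$ associated with component $l$. Put

$$\varsigma^2=\sum_{k\ne l}\sigma_k(t)^2(K_k)_{ii},\qquad\bar\mu(x)=\mathbb E\mu(x+\varsigma Z_0),\qquad Z_0\sim N(0,1).$$

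Then $p_i(z):=\mathbb P(Y_i=1\mid z_{l,i}=z)=\bar\mu(\eta_i+\sigma_lz)$. The heat equation gives

$$\partial_tp_i(z)=\bar\mu'\cdot\big\{\dot\eta_i+\sigma_lz+\tfrac12\,\partial_t(\varsigma^2)\,(\log\bar\mu')'\big\}.$$

Since $\bar\mu'$ is a Gaussian convolution of the log-concave density $\mu'$, we have $-1<\varsigma^2(\log\bar\mu')''\le0$. Also $|\partial_t\varsigma^2|\le2\varsigma^2$. The expression in braces is therefore strictly increasing in $z$. As $\mathbb E\,\partial_tp_i(z_{l,i})=0$, the function $\partial_tp_i$ changes sign exactly once, from negative to positive.

The other components are independent between $i$ and $j$, so $\mathbb EY_iY_j=\mathbb E\{p_i(z_{l,i})p_j(z_{l,j})\}$. Because $(K_l)_{ij}>0$, the function $\mathbb E\{p_j(z_{l,j})\mid z_{l,i}=z\}$ is strictly increasing. The single sign change then gives $\mathbb E(p_j\,\partial_tp_i)>0$. The same holds with $i$ and $j$ exchanged, so $\partial_t\mathbb EY_iY_j>0$.

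This derivative is a continuous function of $\eta_i$, $\eta_j$, $\sigma$, the $c_k$, and the entries of the $K_k$ on $\{i,j\}$. These range over a compact set, so the derivative is at least $1/C$.

At $t=t_1$ we have $|\eta_i(t_1)-\eta_i'|\le Ce_i$, and similarly for $j$. It follows that

$$\|\sigma-\sigma'\|_2\le Ct_1\le C(e_i+e_j+e_{ij}).$$

Square this inequality, sum over the $|S|/C_0$ disjoint pairs, and combine the result with (15). ∎
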